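# On the Rate of Value Iteration in Countable Connected MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite MDP, an ergodic optimal policy makes undiscounted Value Iteration converge geometrically. We show that this fails for countable MDPs with near-monotone costs. We give a necessary and sufficient condition for geometric convergence, and for each logarithmic, polynomial and stretched-exponential rate. As a consequence, Value Iteration started from zero converges geometrically for mean-delay scheduling in every subcritical Markovian multiclass queueing network.

## 1 Introduction

Without discounting, the convergence of Value Iteration depends on mixing. For finite Markov decision processes (MDPs), geometric convergence goes back to White [20] and to Schweitzer and Federgruen [17]. Mustafin, Olshevsky and Paschalidis [13] obtain an explicit rate by assuming only that the optimal policy is unique, irreducible and aperiodic. The paper [14] extends this to a unichain optimal policy.

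A hypothesis on the optimal policy alone matters most when the state space is infinite, because other policies may be unstable. Convergence in that setting has been proved under various conditions [2, 4, 6, 7, 10], but much less is known about its rate [1]. The rates known to us require ergodicity that is uniform over all policies, as in [9] and in the recent theorem of Anugu and Pang for diffusions [3]. The latter paper notes that the convergence results for countable chains come without rates.

### 1.1 Motivation and contribution

Queueing networks are the main example. They have unstable policies, sometimes even among priority rules [16]. They also violate the hypothesis used for global convergence in [2], which asks for a geometric Lyapunov function with the same growth as the cost. Chen and Meyn [7] showed that Value Iteration started from zero can perform poorly on them.

We prove three results.

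1. **A characterization of the rate** (Theorem 3.5). Let $s_t$ be the most that a controller can save when one excursion from a finite set is cut off at time $t$. Value Iteration converges geometrically if and only if $s_t$ decays geometrically. It has a given subgeometric rate if and only if $s_t$ has that rate. This extends Kendall's renewal theorem [11] and its subgeometric counterparts [15, 19] to the Bellman operator.
2. **Mixing of the optimal policy gives no rate** (Theorem 3.6). Convergence can be arbitrarily slow even when the optimal chain is i.i.d. and every other action is worse by at least $1$.
3. **Geometric convergence in queueing networks** (Theorem 3.8). Accuracy $\epsilon$ at a state with $|x|$ jobs is reached after $\mathcal O(|x|+\log(1/\epsilon))$ iterations. For the mean-delay objective, the only hypothesis is that every station has load below one.

## 2 Problem formulation

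The state space $\mathcal S$ is countable, and each state has finitely many actions. Action $a$ at state $x$ has cost $c(x,a)\in[0,\infty)$ and transition law $P_a(x,\cdot)$. Policies may be randomized and history dependent. We write $X_i$ and $c_i$ for the state and cost at time $i$. The optimal average cost and the Bellman operator are

$$g=\inf_{x,\pi}\limsup_{t\to\infty}\frac1t\,\mathbb E_x^\pi\sum_{i<t}c_i,\qquad Tf(x)=\min_a\,[c(x,a)+P_af(x)].$$

> **Algorithm 1 (Value Iteration).** Fix a reference state $o$ and set $V_0=0$. For $t\ge1$, compute $V_t=TV_{t-1}$ and report $W_t=V_t-V_{t-1}(o)$.

Thus $V_t$ is the optimal cost for horizon $t$, and $W_t$ is White's relative value iteration. The letter $C$ denotes constants that may depend on the MDP and may change from line to line.

## 3 Main results

### 3.1 The rate of convergence

**Assumption 3.1 (communication and near-monotone cost).**

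(a) For all $x,y$, including $x=y$, some policy started at $x$ reaches $y$ at a positive time, with finite expected time and cost.

(b) There are a finite set $K$ and $\delta>0$ such that $c(x,a)\ge g+\delta$ for all $x\notin K$ and all $a$.

Part (a) gives $g<\infty$. Part (b) is Borkar's condition [5], and it holds whenever the cost tends to infinity.

Let $\sigma=\min\{i\ge1:X_i\in K\}$, and let $U_\gamma$ be the optimal $\gamma$-discounted cost. The next lemma is the standard vanishing-discount construction [5, 18], in the form we need.

**Lemma 3.2.** *Under Assumption 3.1, along some sequence $\gamma\uparrow1$, the functions $U_\gamma-\inf U_\gamma$ converge pointwise to a finite $h\ge0$ with $\min_Kh=0$ and $h+g=Th$. For $t\ge1$ define*

$$Z_t=\sum_{i<\sigma\wedge t}(c_i-g)+h(X_\sigma)\mathbf 1\{\sigma\le t\},\qquad s_t(x)=h(x)-\min_\pi\mathbb E_x^\pi Z_t .$$

*Then $Z_{t+1}-Z_t\ge\delta\mathbf 1\{\sigma>t\}$ and $s_t(x)\downarrow0$. Define the gap $\Delta(x,a)=c(x,a)+P_ah(x)-h(x)-g\in[0,\infty]$, and write $\Delta_i$ for its value at time $i$. Every policy satisfies*

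$$\mathbb E_x^\pi Z_\infty=h(x)+\mathbb E_x^\pi\sum_{i<\sigma}\Delta_i.\tag{1}$$

*Proof.* See Appendix A.1. ∎

Fix such an $h$. An action is *optimal* if its gap is zero, and a policy is *conserving* if it uses only optimal actions. By (1), conserving policies have $\mathbb E_x\sigma<\infty$.

**Assumption 3.3 (connectedness).** Some stationary conserving policy, possibly randomized, has an aperiodic closed communicating class $\mathcal R$. Under every deterministic stationary conserving policy, $\mathcal R$ is accessible from every state.

This allows ties and transient states. It is weaker than the hypothesis of [13], as the next lemma shows.

**Lemma 3.4.** *Under Assumption 3.1, if some stationary policy with average cost $g$ is irreducible and aperiodic, then Assumption 3.3 holds.*

*Proof.* The policy spends a positive fraction of time in $K$, so it is positive recurrent. Let $\nu$ be its invariant law. Kac's formula gives $\sum_{x\in K}\nu(x)\mathbb E_xZ_\infty=\sum_{x\in K}\nu(x)h(x)$. By (1), it uses only optimal actions on excursions from $K$. By irreducibility these excursions cover all states, so we can take $\mathcal R=\mathcal S$. ∎

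The error of Algorithm 1 is

$$e_t(x)=W_t(x)-\big(h(x)-h(o)+g\big),\qquad \omega_t=\max_{x\in K}|e_t(x)|.$$

In particular, $e_t(o)$ is the error in the estimate of $g$. We take $o\in\mathcal R\cap K$. Using another reference state $o'\in K$ adds $e_{t-1}(o)-e_{t-1}(o')$ to $e_t$, which changes none of the rates below. The set $K$ can be enlarged to contain any given finite set. Put $s_t=\max_{x\in K}s_t(x)$.

A *subgeometric rate* is a sequence $\varphi=e^\psi$, where $\psi\ge0$ is nondecreasing and unbounded, and $\psi(t)/t^\alpha$ is nonincreasing on $t\ge1$ for some $\alpha\in(0,1)$. Up to constant factors, this includes $\log^b(t+2)$, $(t+1)^b$ and $e^{bt^\alpha}$ for every $b>0$.

**Theorem 3.5 (rate of Value Iteration).** *Let Assumptions 3.1 and 3.3 hold.*

*(a) $\omega_t=\mathcal O(\rho^t)$ for some $\rho<1$ if and only if $s_t=\mathcal O(\theta^t)$ for some $\theta<1$.*

*(b) For every subgeometric rate $\varphi$, $\omega_t=\mathcal O(1/\varphi(t))$ if and only if $s_t=\mathcal O(1/\varphi(t))$.*

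*(c) Suppose $s_t(x)\le\Lambda(x)\theta^t$ for all $x,t$, where $\theta<1$ and $1\le\Lambda<\infty$. Then there are $\rho<1$ and $b_*\in\mathbb R$ such that, for all $x$ and $t\ge1$,*

$$|V_t(x)-tg-h(x)-b_*|\le C\Lambda(x)\rho^t.$$

*Proof.* See Section 4. ∎

For a finite MDP, $K=\mathcal S$ gives $s_t=0$, and (a) recovers geometric convergence.

For an uncontrolled chain with invariant law $\nu$, take $c(x)=\mathbf 1\{x\ne o\}$ and $K=\{o\}$. Then $\omega_t=|P^{t-1}(o,o)-\nu(o)|$ and $s_t=\nu(o)\mathbb E_o(\sigma-t)^+$. In this case (a) is Kendall's theorem.

The criterion is usable because $s_t$ comes from a monotone iteration. Set $H_0=h\mathbf 1_K$. Let $H_t=h$ on $K$ and $H_t=TH_{t-1}-g$ off $K$. Dynamic programming gives

$$s_t=h+g-TH_{t-1}.\tag{2}$$

Hence any subsolution of this iteration bounds $s_t$, with no mixing estimate.

### 3.2 Mixing of the optimal policy is not enough

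**Theorem 3.6 (arbitrarily slow convergence).** *For every sequence $\epsilon_t\to0$ there is an MDP on $\{0,1,2,\dots\}$ satisfying Assumptions 3.1 and 3.3 with the following properties.*

- *Every state has one optimal action, and all other gaps are at least $1$.*
- *The optimal action at $x$ costs $x$ and draws the next state from $\nu(y)=2^{-y-1}$.*
- *$|e_t(o)|\ge\epsilon_t$ for all large $t$.*

*Proof.* See Appendix A.2. ∎

### 3.3 Queueing networks

The example in Theorem 3.6 uses rare, very large jumps of $h$. The next result applies when these are excluded.

**Theorem 3.7 (bounded increments).** *Let Assumptions 3.1 and 3.3 hold, and put $\xi=(1+h)^{1/\beta}$ for some $\beta\ge1$. Suppose there are $b,B>0$ such that, for all $x,a$,*

$$c(x,a)\ge b\,\xi(x)^{\beta-1}-B,\qquad |\xi(y)-\xi(x)|\le B\quad\text{whenever }P_a(x,y)>0.$$

*Then Theorem 3.5(c) applies with $\Lambda=Ce^{C\xi}$.*

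*Proof.* See Appendix A.3. ∎

A Markovian multiclass network has $d$ job classes, partitioned among stations. Class $i$ has arrival rate $\lambda_i\ge0$, service rate $\mu_i>0$ and holding cost $w_i>0$. After service, a class $i$ job joins class $j$ with probability $r_{ij}$ and leaves with probability $r_{i0}=1-\sum_{j\ge1}r_{ij}$.

The matrix $r=(r_{ij})_{i,j\ge1}$ has spectral radius below one, and every class has positive throughput $\bar\lambda_i$, where $\bar\lambda=(I-r^\top)^{-1}\lambda$. The network is *subcritical* if $\sum_i\bar\lambda_i/\mu_i<1$ when summed over the classes of each station.

We uniformize so that $\sum_i(\lambda_i+\mu_i)=1$. The state is $x\in\mathbb Z_{\ge0}^d$, with $|x|=\sum_ix_i$, and the cost is $w\cdot x$. An action $a$ is a set of nonempty classes, at most one per station, so idling is allowed. Let $\mathbf e_i$ be the unit vectors and $\mathbf e_0=0$. The state moves to $x+\mathbf e_i$ with probability $\lambda_i$. For $i\in a$, it moves to $x-\mathbf e_i+\mathbf e_j$ with probability $\mu_ir_{ij}$. Otherwise it stays at $x$.

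**Theorem 3.8 (multiclass networks).** *Consider a subcritical network in which at least one of the following holds:*

*(i) $w_i\ge\sum_{j\ge1}r_{ij}w_j$ for all $i$, which is always true for the mean-delay cost $c(x)=|x|$;*

*(ii) $\lambda_i>0$ for all $i$;*

*(iii) Assumption 3.3 holds.*

*Then there are $\rho<1$ and $b_*$ such that, for all $x$ and $t\ge1$,*

$$|V_t(x)-tg-h(x)-b_*|\le Ce^{C|x|}\rho^t .$$

*Proof.* See Appendix A.4. ∎

**Corollary 3.9.** *For a fixed network as above and $\epsilon\le1/2$, this error is at most $\epsilon$ after $\mathcal O(|x|+\log(1/\epsilon))$ iterations. The term $|x|$ is necessary. The optimal average cost can be computed to accuracy $\epsilon$ with $\mathcal O(\log^{d+1}(1/\epsilon))$ arithmetic operations.*

*Proof.* The first claim is immediate. For the second, $V_t(x)\le Ct(|x|+t)$, while Appendix A.4 shows that $h$ grows quadratically. For the third, $V_t(0)-V_{t-1}(0)$ depends only on the $\mathcal O(t^d)$ states with $|x|\le t$. ∎

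## 4 Proofs

Assumptions 3.1 and 3.3 hold throughout this section.

### 4.1 Key idea of the proofs

In [13], the new error is bounded between two averages of the old error, one under the optimal policy and one under the greedy policy. We make that comparison over a whole excursion from $K$.

Put $u_t=h+tg-V_t$ for $t\ge0$, and $u_t=0$ for $t<0$. Since $T^t0\le T^th$, we have $u_t\ge0$. Also $e_t(x)=u_{t-1}(o)-u_t(x)$, and we use this formula to define $e_0$ and $\omega_0$.

For a horizon $t\ge1$ and $0\le N\le t$, let

$$Y_N=\begin{cases}u_{t-\sigma}(X_\sigma),&\sigma\le N,\\ u_{t-N-1}(o),&\sigma>N.\end{cases}$$

Then

$$Y_0=u_{t-1}(o),\qquad |Y_l-Y_{l-1}|\le2\omega_{t-l}\mathbf 1\{\sigma\ge l\}.\tag{3}$$

Dynamic programming at time $\sigma\wedge t$ gives the nonlinear renewal equation

$$u_t(x)=\max_\pi\big[\mathbb E_x^\pi Y_t-D\big],\qquad D=\mathbb E_x^\pi Z_t-h(x)\ge-s_t(x).\tag{4}$$

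The maximum is attained by a deterministic Markov policy. Write $p_l=\mathbb P_x^\pi(\sigma\ge l)$. The bound on the increments of $Z$ gives

$$\delta\sum_{j<l\le t}p_l\le s_j(x)+D\qquad(1\le j\le t).\tag{5}$$

So a policy can have long excursions only by paying a penalty $D$. We show that half of this penalty covers what those excursions can gain.

If $\omega_t$ decayed more slowly than $s_t$, rescaling would then produce a nonconstant solution of the renewal inequalities on an infinite past. A Liouville lemma rules this out. The scheme of rescaling followed by a Liouville theorem is borrowed from regularity theory for PDEs.

### 4.2 The optimal chain and a renewal estimate

Let $P^*$ be the chain that chooses uniformly among the optimal actions, with expectation $\mathbb E^*$. Let $\mathcal R^*$ be the set of states accessible from $\mathcal R$ under $P^*$, and put $K^*=\mathcal R^*\cap K$.

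**Lemma 4.1.** *Under $P^*$, the class $\mathcal R^*$ is positive recurrent and aperiodic, and it is entered almost surely from every state. There are $L\geq1$ and $p_*>0$ such that, for every policy and every $x\in K$,*

$$\mathbb E_x^\pi\sum_{l<L}\big[\mathbf 1\{X_l\in K^*\}+\Delta_l\wedge1\big]\ge p_*.\tag{6}$$

*Proof.* The set $\mathcal R$ communicates, is aperiodic, and is accessible from everywhere under $P^*$. Hence $\mathcal R^*$ is an aperiodic closed communicating class. The chain returns to the finite set $K$ in finite expected time. This gives positive recurrence and almost sure entrance.

Let $f_L(x)$ be the minimum of the left side of (6) over policies. It is nondecreasing in $L$. Suppose the set $\mathcal B=\{x:f_L(x)=0\text{ for all }L\}$ is nonempty. It is disjoint from $K^*$. Since action sets are finite, each of its states has an optimal action whose successors all lie in $\mathcal B$.

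A deterministic stationary conserving policy using these actions never leaves $\mathcal B$. But it reaches $\mathcal R^*$ with positive probability, stays there, and then hits $K$. This is a contradiction. So $\mathcal B$ is empty, and (6) follows because $K$ is finite. ∎

Let $\zeta$ be the return time to $o$ under $P^*$. It is aperiodic and has finite mean. Therefore

$$\sum_{j\ge0}\mathbb P(\zeta>j)z^j=\frac{1-\mathbb Ez^\zeta}{1-z}$$

has summable coefficients and no zero in the closed unit disc. By Wiener's lemma, used as in [8], its reciprocal is a power series $\sum_{j\ge0}k_jz^j$ with $\sum|k_j|<\infty$ and $\sum k_j=1/\mathbb E\zeta$.

**Lemma 4.2.** *Let $(a_i)_{i\le0}$ have bounded increments, and suppose $d_i=a_i-\mathbb Ea_{i-\zeta}\ge0$ for all $i$. Put*

$$\Theta(n)=\sup_{i\le0}\sum_{i-n<l\le i}d_l,\qquad \mathcal E(n)=\sum_j|k_j|\,\Theta(j\wedge n).$$

*Then*

$$\Big|a_i-a_{i-n}-\frac1{\mathbb E\zeta}\sum_{i-n<l\le i}d_l\Big|\le\mathcal E(n).$$

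*In particular, $a_{i-n}-a_i\le\mathcal E(n)$.*

*Proof.* We have $d_i=\sum_j\mathbb P(\zeta>j)(a_{i-j}-a_{i-j-1})$. Inverting this convolution gives $a_i-a_{i-1}=\sum_jk_jd_{i-j}$. Sum over a window of length $n$. Since $d\ge0$, shifting the window by $j$ changes the sum of $d$ by at most $\Theta(j\wedge n)$. ∎

### 4.3 A two-sided bound

**Lemma 4.3.** *We have $\bar\omega:=\sup_t\omega_t<\infty$. For maximizers in (4), the penalty $D$ is bounded uniformly in $t$ and $x\in K$.*

*Moreover, there is an integer $m\ge1$ with the following property. For $x\in\mathcal S$ and $0\le N\le t$, let $R_N(t,x)$ be the maximum of $2\sum_{N<l\le t}q_l\omega_{t-l}$ over all $q\in[0,1]^t$ satisfying*

$$\delta\sum_{l>j}q_l\le2s_{j-m}(x)\qquad(j>m).\tag{7}$$

*If $\pi$ is a maximizer in (4), then*

$$\mathbb E_x^*Y_N-R_N(t,x)\ \le\ u_t(x)\ \le\ \mathbb E_x^\pi Y_N-\tfrac12D^++s_t(x)+R_N(t,x).\tag{8}$$

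*Proof.* **Preliminary bounds.** Using optimal actions in $T$ gives $u_{t+1}\ge P^*u_t$. Since $u\ge0$, optional stopping gives $u_t(o)\ge\mathbb Eu_{t-\zeta}(o)$.

Because $V_t$ is nondecreasing in $t$, we also have $u_t(o)-u_{t-1}(o)\le\max(g,h(o))$. Thus Lemma 4.2 applies to $a_i=u_{t+i}(o)$, which has finitely many nonzero terms, with $0\le d_i\le C$ uniformly in $t$. It gives

$$u_{t-n}(o)-u_t(o)\le C\sum_j|k_j|(j\wedge n).$$

The right side divided by $n$ tends to zero.

Next, $V_t(x)$ is at most $V_t(y)$ plus the expected cost of reaching $y$ from $x$. Hence $|u_t(x)-u_t(o)|\le C$ on $K$. These bounds show that $\bar\omega<\infty$. They also show that for every $\eta>0$,

$$u_{t-n}(y)-u_t(o)\le C_\eta+\eta n\qquad(t\in\mathbb Z,\ n\ge0,\ y\in K).\tag{9}$$

For a maximizer started at $x\in K$, (9) and (5) give

$$D=\mathbb E_x^\pi Y_t-u_t(x)\le C+\tfrac\delta2\,\mathbb E_x^\pi(\sigma\wedge t)\le C+\tfrac12(\delta+s_1+D).$$

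So $D$ is uniformly bounded.

**Lower bound in (8).** Fix $\eta=\delta/8$ and an integer $m\ge\max(1,8C_\eta/\delta)$. The policy $P^*$ has penalty at most zero, by (1). By (5), its sequence $(p_l)_{l\le t}$ satisfies (7). Now apply (3) and (4).

**Upper bound in (8).** Suppose first that $s_j(x)\ge D$ for all $1\le j\le t-m$. Then $q=p$ satisfies (7), and (3) and (4) give the claim.

Otherwise, let $J\le t-m$ be the first index with $s_J(x)<D$. By (5), the sequence $q_l=p_l\mathbf 1\{l\le J+m\}$ satisfies (7). Since $p_l$ is nonincreasing, (5) also gives

$$\sum_{J<l\le t}p_l\le\frac{2D}\delta,\qquad p_{J+m}\le\frac{2D}{\delta m}.$$

Let $N'=\max(N,J+m)$. By (3), $\mathbb E_x^\pi(Y_{N'}-Y_N)\le R_N(t,x)$. By (9),

$$\mathbb E_x^\pi(Y_t-Y_{N'})\le C_\eta p_{J+m}+\eta\sum_{N'<l\le t}p_l\le\frac D2.$$

Substituting in (4) finishes the proof. ∎

### 4.4 A Liouville lemma

**Lemma 4.4.** *Let $v_i(x)$ be defined for $i\le0$ and $x\in K$, with $|v_i(x)-v_{i-1}(o)|\le1$. Suppose there are $C_0,\kappa>0$ such that, for every $(i,x)$,*

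*(L) $v_i(x)\ge\mathbb E_x^*v_{i-\sigma}(X_\sigma)$;*

*(U) some policy $\pi$ with $\mathbb E_x^\pi\sigma\le C_0$ satisfies $v_i(x)\le\mathbb E_x^\pi\big[v_{i-\sigma}(X_\sigma)-\kappa\sum_{l<\sigma}\Delta_l\big]$.*

*Then $v$ is constant.*

*Proof.* **Step 1: $v$ is bounded.** Put $a_i=v_i(o)$. Iterate (L) until the return to $o$. Since $v$ grows at most linearly and $\mathbb E\zeta<\infty$, dominated convergence gives $a_i\ge\mathbb Ea_{i-\zeta}$. So Lemma 4.2 applies.

Suppose $\Theta(n)\to\infty$. Then $\mathcal E(n)/\Theta(n)\to0$ by dominated convergence. Since $\Theta$ is nondecreasing and subadditive, for every $\eta>0$ and all $l\ge0$, $n\ge1$,

$$\mathcal E(l)\le\eta\Theta(l)+C'_\eta\le\eta\,\Theta(n)(1+l/n)+C'_\eta .$$

Starting from $(i,o)$, concatenate the policies in (U) until the first time $\tau\ge n$ at which the state lies in $K$. This takes at most $n$ excursions, so $\mathbb E\tau\le C_0n$. Therefore

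$$a_i\le2+\mathbb Ea_{i-\tau}\le2+a_{i-n}+\mathbb E\,\mathcal E(\tau-n)\le a_{i-n}+\eta C_0\Theta(n)+C'_\eta+2.$$

But Lemma 4.2 gives $\sup_i(a_i-a_{i-n})\ge\Theta(n)/\mathbb E\zeta-\mathcal E(n)$. For small $\eta$ and large $n$, these bounds conflict. Thus $\Theta$ is bounded, and Lemma 4.2 shows that $v$ is bounded.

**Step 2: on $K^*$, $v$ tends to its infimum in the past.** Add a constant so that $\inf v=0$. Given $\eta>0$, choose $(i,x)$ with $v_i(x)\le\eta$. Iterate (L) until the first visit to $K$ at a time at least $n$. For $y\in K^*$ this gives

$$\eta\ge(P^*)^n(x,y)\,v_{i-n}(y).$$

By Lemma 4.1, $(P^*)^n(x,y)$ has a positive limit that does not depend on $x$. Since $\eta$ is arbitrary, $v_j(y)\to0$ as $j\to-\infty$.

**Step 3: the supremum is zero.** Suppose $M=\sup v>0$. By iterating (U), the supremum over $\{i\le-n\}$ equals $M$ for every $n$. Choose $(i,x)$ along a sequence with $i\to-\infty$ and $v_i(x)\to M$.

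Concatenate the policies in (U) from $(i,x)$. Stop at the first visit to $K^*$, including time zero, or at the first visit to $K$ at a time at least $L$, whichever comes first. Let $\mathcal H$ be the event that $K^*$ is visited before time $L$. By Step 2,

$$v_i(x)\le M\,\mathbb P(\mathcal H^c)-\kappa\,\mathbb E\Big[\mathbf 1_{\mathcal H^c}\sum_{l<L}\Delta_l\Big]+o(1).$$

Hence $\mathbb P(\mathcal H)$ and the expectation both tend to zero. However, extending the policy arbitrarily after stopping, (6) gives

$$2L\,\mathbb P(\mathcal H)+\mathbb E\Big[\mathbf 1_{\mathcal H^c}\sum_{l<L}\Delta_l\Big]\ge p_*.$$

This is a contradiction. ∎

**Lemma 4.5.** *There is no sequence $t_n\to\infty$ with $\varepsilon_n=\omega_{t_n}>0$ such that, for every fixed $i\le0$ and $x\in K$,*

$$\limsup_n\frac{\omega_{t_n+i}}{\varepsilon_n}\le1,\qquad \frac{s_{t_n+i}}{\varepsilon_n}\to0,\qquad \lim_{N\to\infty}\limsup_n\frac{R_N(t_n+i,x)}{\varepsilon_n}=0.\tag{10}$$

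*Proof.* Suppose there is one. By the first condition, along a subsequence the limits

$$v_i(x)=\lim_n\frac{u_{t_n+i}(x)-u_{t_n}(o)}{\varepsilon_n}$$

exist for all $i\le0$ and $x\in K$. They satisfy $|v_i(x)-v_{i-1}(o)|\le1$, with equality for $i=0$ and some $x$. So $v$ is not constant. We verify (L) and (U).

Fix $(i,x)$ and use (8) with $t=t_n+i$. For fixed $N$, the variable $(Y_N-u_{t_n}(o))/\varepsilon_n$ converges uniformly to

$$\widehat Y_N=v_{i-\sigma}(X_\sigma)\mathbf 1\{\sigma\le N\}+v_{i-N-1}(o)\mathbf 1\{\sigma>N\}.$$

We have $|\widehat Y_N|\le|i|+\sigma+2$. In the lower bound of (8), let $n\to\infty$ and then $N\to\infty$. This gives (L).

For (U), let $\pi_n$ be deterministic Markov maximizers with penalties $D_n$. Pass to a subsequence along which each decision rule converges at each state, and call the limit policy $\pi$. The law of any fixed number of steps then converges in total variation.

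For fixed $j$ and large $n$, we have $D_n\ge\mathbb E_x^{\pi_n}Z_j-h(x)$. Fatou's lemma, followed by $j\to\infty$ and (1), gives

$$\liminf_nD_n\ge\mathbb E_x^\pi Z_\infty-h(x)=\mathbb E_x^\pi\sum_{l<\sigma}\Delta_l.$$

The penalties are uniformly bounded and $Z_\infty\ge\delta(\sigma-1)-g$. So $\mathbb E_x^\pi\sigma\le C_0$, with $C_0$ independent of $(i,x)$.

Finally, $D_n^+/\varepsilon_n\ge D_n^+/\bar\omega$. The upper bound in (8) therefore gives (U) with $\kappa=1/(2\bar\omega)$, on letting $n\to\infty$ and then $N\to\infty$. This contradicts Lemma 4.4. ∎

### 4.5 Proof of Theorem 3.5

**A convolution bound.** Let $\varphi=e^\psi$ be a subgeometric rate. For $1\le j\le t/2$,

$$\psi(t)-\psi(t-j)\le\alpha j\,\frac{\psi(t-j)}{t-j}\le\alpha\psi(j).\tag{11}$$

The first inequality also shows that $\varphi(t)/\varphi(t-1)\to1$.

Suppose $q\ge0$ satisfies $\sum_{j\le l\le t}q_l\le A/\varphi(j)$ for $j>N$, and $\omega_i\le B/\varphi(i)$ for $i<t$. We claim that

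$$\sum_{N<l<t-N}q_l\omega_{t-l}\le C_\alpha\frac{AB}{\varphi(t)}\,\varphi(N)^{\alpha-1}.\tag{12}$$

Group the terms by $k=\lfloor\psi(\min(l,t-l))\rfloor$ and by whether $l\le t/2$.

- In a group with $l\le t/2$, the $q_l$ sum to at most $Ae^{-k}$. By (11), each $\omega_{t-l}$ is at most $Be^{\alpha(k+1)}/\varphi(t)$.
- In a group with $l>t/2$, each $\omega_{t-l}$ is at most $Be^{-k}$. By (11), the $q_l$ sum to at most $Ae^{\alpha(k+1)}/\varphi(t)$.

Summing over $k\ge\lfloor\psi(N)\rfloor$ proves (12).

Below, a *record time* of a sequence is an index at which it is at least as large as at all earlier indices.

**Sufficiency in (b).** Suppose $\varphi(t)s_t$ is bounded but $\varphi(t)\omega_t$ is not. Take record times $t_n$ of the latter, with $B_n=\varphi(t_n)\varepsilon_n\to\infty$. The first two conditions in (10) follow from $\varphi(t)/\varphi(t-1)\to1$.

For the third, let $t=t_n+i$ and $N>m$. Every $q$ satisfying (7) has tails at most $A/\varphi(j)$ for $j>N$, with a fixed $A$. By (12),

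$$R_N(t,x)\le\frac{CB_n}{\varphi(t)}\varphi(N)^{\alpha-1}+\frac{2A\bar\omega}{\varphi(t-N)}.$$

Thus $\limsup_nR_N(t,x)/\varepsilon_n\le C\varphi(N)^{\alpha-1}$, which tends to zero. This contradicts Lemma 4.5.

**Sufficiency in (a).** Suppose $s_t\le C\theta^t$, but $e^{t/n}\omega_t$ is unbounded for every $n$. Choose a record time $t_n\ge n$ of this sequence with $e^{t_n/n}\varepsilon_n\ge1$. Then, for $N>m$,

$$\frac{\omega_{t_n+i}}{\varepsilon_n}\le e^{|i|/n},\qquad \frac{s_{t_n+i}}{\varepsilon_n}\le C\theta^{t_n+i}e^{t_n/n},\qquad \frac{R_N(t_n+i,x)}{\varepsilon_n}\le C\sum_{l>N}\theta^le^{(l+|i|)/n}.$$

These bounds imply (10), again contradicting Lemma 4.5.

**Necessity in (a) and (b).** Choose $x\in K$ with $s_t(x)=s_t$, and a policy minimizing $\mathbb E_xZ_t$. Its penalty is $-s_t$. From (3), (4) and (5),

$$s_t\le\omega_t+2\sum_{l=1}^tp_l\omega_{t-l},\qquad \delta\sum_{j<l\le t}p_l\le s_j.\tag{13}$$

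In case (b), let $\varphi$ be the given rate. In case (a), let $\varphi(t)=e^{\kappa t}$, where $\kappa>0$ satisfies $e^\kappa\rho\le\sqrt\rho$ and will be fixed below. Let $t$ be a large record time of $\varphi(t)s_t$. Split the sum in (13) into three parts.

- *Terms with $N<l<t-N$.* In case (b), (12) bounds their sum by $Cs_t\varphi(N)^{\alpha-1}$. In case (a), $p_l\le s_te^{\kappa(t-l+1)}/\delta$, so their sum is at most $Cs_t\rho^{N/2}$. Fix $N$, independently of $\kappa$, so that this part is at most $s_t/8$.
- *Terms with $l\ge t-N$.* Since $p$ is nonincreasing, $p_l\le s_{t-N-n}/(\delta n)$ for any fixed $n\ge1$. Their sum is at most
$$\frac{(N+1)\bar\omega}{\delta n}\cdot\frac{\varphi(t)}{\varphi(t-N-n)}\,s_t.$$
Fix $n$ so that the first factor is at most $1/16$. The second factor is at most $2$ for large $t$ in case (b), and for small $\kappa$ in case (a). This part is then at most $s_t/8$.
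- *Terms with $l\le N$.* Together with $\omega_t$, they contribute at most $C/\varphi(t)$.

So $s_t\le C/\varphi(t)+s_t/2$ at every large record time. Hence $\varphi(t)s_t$ is bounded.

**Part (c).** By (a), $\omega_t\le C\rho^t$ for some $\rho\in(\theta,1)$. Every $q$ allowed in (7) satisfies $q_l\le C\Lambda(x)\theta^l$. Taking $N=0$ in (8) gives

$$|e_t(x)|\le s_t(x)+R_0(t,x)\le C\Lambda(x)\rho^t.$$

The increments of $u_t(o)$ are $-e_t(o)$, so $u_t(o)$ converges at rate $\rho^t$ to a limit, which we call $-b_*$. Since $u_t(x)=u_{t-1}(o)-e_t(x)$, the claim follows. ∎

## 5 Conclusion

In a countable connected MDP with near-monotone costs, the rate of Value Iteration is governed by the saving from cutting off a single excursion. Mixing of the optimal policy does not control this saving. In subcritical multiclass networks it decays geometrically, although many policies are unstable.

The proof uses compactness, so it gives no explicit value of $\rho$. We have not determined how $\rho$ depends on the load. We also do not know whether Assumption 3.3 can fail for networks outside cases (i) and (ii) of Theorem 3.8.

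## Appendix A: Remaining proofs

### A.1 Proof of Lemma 3.2

Assumption 3.1(a) makes $U_\gamma$ finite. Put $m_\gamma=\inf U_\gamma$ and $h_\gamma=U_\gamma-m_\gamma$. The Abelian inequality gives $\limsup_{\gamma\uparrow1}(1-\gamma)m_\gamma\le g$. For $x\notin K$ and $\gamma$ near one,

$$U_\gamma(x)\ge g+\delta+\gamma m_\gamma\ge m_\gamma+\delta/2.$$

So the infimum is attained in $K$. Also, $U_\gamma(x)-U_\gamma(y)$ is at most the expected cost of reaching $y$ from $x$. Hence $h_\gamma(x)$ stays bounded for each $x$.

Along a subsequence, $h_\gamma\to h$ and $(1-\gamma)m_\gamma\to g_0\le g$. Fatou's lemma in the discounted Bellman equation gives $Th\le h+g_0$. Since $h\ge0$, a stationary policy attaining $Th$ has average cost at most $g_0$. Thus $g_0=g$.

Take any policy and a stopping time $\tau$ with finite mean such that $X_\tau$ lies in a fixed finite set. Discounted optimality gives

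$$h_\gamma(x)\le\mathbb E_x\Big[\sum_{i<\tau}\gamma^i\big(c_i-(1-\gamma)m_\gamma\big)+\gamma^\tau h_\gamma(X_\tau)\Big].$$

In the limit,

$$h(x)\le\mathbb E_x\Big[\sum_{i<\tau}(c_i-g)+h(X_\tau)\Big].\tag{14}$$

The bound $Z_{t+1}-Z_t\ge\delta\mathbf 1\{\sigma>t\}$ follows from Assumption 3.1(b) and $h\ge0$. It shows that $\mathbb E_xZ_\infty=\infty$ when $\mathbb E_x\sigma=\infty$. Together with (14), this gives $\mathbb E_xZ_\infty\ge h(x)$ for every policy.

The functions $H_t$ in (2) increase and are at most $h$. Let $H_\infty$ be their limit. Since action sets are finite, $\min_\pi\mathbb EZ_t\uparrow TH_\infty-g$, and $H_\infty=TH_\infty-g$ off $K$. A stationary policy attaining $TH_\infty$ has $\mathbb EZ_t\le TH_\infty-g$ for all $t$, because $H_\infty\ge0$. Therefore

$$h\le TH_\infty-g\le Th-g\le h.$$

This proves $h+g=Th$ and $s_t(x)\downarrow0$.

Finally, telescoping gives

$$\mathbb E_x\big[Z_t+h(X_t)\mathbf 1\{\sigma>t\}\big]=h(x)+\mathbb E_x\sum_{i<\sigma\wedge t}\Delta_i.$$

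The left side is at least $\mathbb E_xZ_t$. It is at most $\mathbb E_xZ_\infty$, by the inequality $\mathbb EZ_\infty\ge h$ applied after time $t$. Letting $t\to\infty$ proves (1). ∎

### A.2 Proof of Theorem 3.6

For each even $x\ge4$, let $N_x>x$ be an odd integer to be chosen. There are three actions.

- **Pay**, available everywhere, costs $x$ and draws the next state from $\nu$.
- **Wait**, available at odd $x\ge3$, costs $2$ and stays at $x$.
- **Gamble**, available at even $x\ge4$, costs $2$. It moves to $N_x$ with probability $x/N_x$ and otherwise draws from $\nu$.

Always paying has average cost $1$. So $g\le1$, and Assumption 3.1 holds with $K=\{0,1\}$ and $\delta=1$.

A deterministic stationary conserving policy has average cost $g$ from every state, so it never waits. Consider a cycle between consecutive draws from $\nu$, starting at $x$. Its expected cost minus its expected length is $x-1$ if the policy pays. It is $1+x-x/N_x>x-1$ if the policy gambles.

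By the renewal-reward theorem, the average cost is at least $1$, with equality only for always paying. Hence $g=1$, paying is the only optimal action, and $h(x)=x$. The other gaps are $1$ and $2-x/N_x$. Assumption 3.3 holds with $\mathcal R=\mathcal S$, and we take $o=0$.

Every state has an action of cost at most $2$, so $V_t\le2t$. Put $M_t=\sum_y\nu(y)V_t(y)=V_{t+1}(0)$. Paying gives $V_{t+1}(y)\le y+M_t$ for all $y$. For even $x\ge4$ and $t\le T_x:=N_x/(2x)$, gambling gives

$$V_{t+1}(x)\le2+M_t+2tx/N_x\le x-1+M_t.$$

Thus $M_{t+1}-M_t\le1-\nu(x)$, and so $|e_t(0)|\ge2^{-x-1}$ for $2\le t\le T_x$.

Choose the $N_x$ so that $T_x$ increases to infinity and $\epsilon_t\le2^{-x-3}$ for all $t>T_x$. If $T_{x-2}<t\le T_x$ and $t\ge2$, then $\epsilon_t\le2^{-x-1}\le|e_t(0)|$. ∎

### A.3 Proof of Theorem 3.7

Off $K$, we have both $c-g\ge\delta$ and $c-g\ge b\xi^{\beta-1}-B-g$. A convex combination gives $c-g\ge\delta'\xi^{\beta-1}$ there, for some $\delta'>0$.

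For small $\kappa,v>0$, define

$$G(y)=\min(1,e^{\kappa y}),\qquad F_j(z)=\int_0^zG\big((1+z')^{1/\beta}-vj\big)\,dz'.$$

Then $F_0(z)=z$ and $0\le F_j'\le1$.

In one transition, $h$ changes by at most $C\xi^{\beta-1}$. Over that range, $F_j'$ changes by a factor of at most $e^{\kappa B}$. Since $P_ah-h=\Delta-(c-g)$,

$$P_aF_j(h)\le F_j(h)+F_j'(h)\big[\Delta-(c-g)+C(e^{\kappa B}-1)\xi^{\beta-1}\big].$$

Changing variables, and using that $G$ is nondecreasing, gives

$$F_j(h)-F_{j+1}(h)\le\beta\xi^{\beta-1}\int_{-\infty}^{\xi}\big[G(y-vj)-G(y-vj-v)\big]dy\le\beta v\,\xi^{\beta-1}F_j'(h).$$

Choose $\kappa,v$ with $C(e^{\kappa B}-1)+\beta v\le\delta'$. Since $F_j'\le1$, every action off $K$ satisfies

$$P_aF_j(h)-\Delta\le F_{j+1}(h).$$

Off $K$ we have $h-H_{j+1}=\max_a[P_a(h-H_j)-\Delta]$, and on $K$ the left side is zero. Induction gives $h-H_j\le F_j(h)$ everywhere. By (2),

$$s_t(x)\le\max_aP_aF_{t-1}(h)(x)\le(\xi(x)+B)^\beta\,e^{\kappa(\xi(x)+B-v(t-1))}.$$

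This is the required bound, with $\theta=e^{-\kappa v}$. ∎

### A.4 Proof of Theorem 3.8

We verify the hypotheses of Theorem 3.7 with $\beta=2$.

**Step 1: Assumption 3.1 and the growth of $h$.** Put $\lambda'=(I-r^\top)^{-1}(\lambda+\eta\mathbf 1)$, with $\eta>0$ small enough that $\sum_i\lambda_i'/\mu_i\le1$ at each station. Let each station select class $i$ with probability $\lambda_i'/\mu_i$, and idle if it selects no class or an empty one.

This policy gives an irreducible Jackson network. Every nonempty queue has drift at most $-\eta$, so $\sum_ix_i^2$ has drift at most $2-2\eta|x|$. By the Foster–Lyapunov criterion and the comparison theorem [12, Chapter 14], the chain is positive recurrent with finite mean cost. They also show that the expected time and cost to reach any fixed state from $x$ are $\mathcal O(1+|x|^2)$.

Thus Assumption 3.1 holds with $K=\{x:w\cdot x<g+1\}$, and (1) gives $h(x)\le C(1+|x|^2)$. Conversely, $|X_i|$ changes by at most one per step. So $Z_\infty\ge|x|^2/C$ for large $|x|$, and (1) for a conserving policy gives $h(x)\ge|x|^2/C$. Therefore $\xi=\sqrt{1+h}$ is comparable to $1+|x|$. This proves the cost hypothesis of Theorem 3.7.

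**Step 2: $\xi$ has bounded increments.** The discounted Bellman operator preserves coordinatewise monotonicity. To see this, take a minimizing action $a$ at $x+\mathbf e_i$. Use it at $x$ if it is admissible there. Otherwise use $a\setminus\{i\}$; a class $i$ service then takes the larger system to $x+\mathbf e_j\ge x$. In either case the order is preserved.

Since $U_\gamma$ is the limit of discounted Value Iteration from zero, both $U_\gamma$ and $h$ are nondecreasing.

Off $K$, Jensen's inequality gives

$$P^*\xi\le\sqrt{\xi^2-(c-g)}\le\xi-\frac{c-g}{2\xi}\le\xi-\frac1C.$$

Hence $\mathbb E_x^*\sigma\le C(1+|x|)$.

From $x+\mathbf e_i$, leave the extra job unserved and run $P^*$ on the other jobs until their state hits $K$. By (14) and (1),

$$0\le h(x+\mathbf e_i)-h(x)\le w_i\mathbb E_x^*\sigma+\max_{y\in K}h(y+\mathbf e_i)\le C(1+|x|).$$

A transition adds at most one job to a class and removes at most one. So $\xi$ has bounded increments, which proves the theorem in case (iii).

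**Step 3: connectedness in case (ii).** Under a deterministic stationary policy, every nonempty closed set contains a state at which all stations idle. Indeed, let $n_i$ be the length of a shortest route from class $i$ to the exit, and minimize $\sum_in_ix_i$ over the set. Any service would lower this quantity with positive probability. The minimizing state therefore has a self-loop, so every closed communicating class is aperiodic.

A deterministic stationary conserving policy returns to $K$ infinitely often, so it has a closed communicating class $\mathcal R$. If all $\lambda_i>0$, this class is closed under adding jobs. Arrivals alone then lead into it from every state, under every policy. This proves Assumption 3.3.

**Step 4: connectedness in case (i).** Put $\hat w_i=w_i-\sum_{j\ge1}r_{ij}w_j\ge0$. For $x_i\ge1$, define

$$S_if(x)=\sum_{j=0}^dr_{ij}f(x-\mathbf e_i+\mathbf e_j)-f(x).$$

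We first show that $S_ih\le0$. Suppose $S_if\le0$. Let $a$ be an action at $x$, and put $a'=a\setminus\{i\}$. The action $a'$ is admissible after a class $i$ service, and its transitions commute with that service. It also leaves the state unchanged with probability at least $\mu_i$. Hence

$$\sum_{j=0}^dr_{ij}P_{a'}f(x-\mathbf e_i+\mathbf e_j)=P_{a'}(f+S_if)(x)\le P_{a'}f(x)+\mu_iS_if(x)\le P_af(x).$$

Since $S_ic=-\hat w_i\le0$, the discounted Bellman operator preserves the inequality $S_if\le0$. Taking limits gives $S_ih\le0$.

Now consider the gap of idling at all stations:

$$\Gamma(x)=w\cdot x-g+\sum_k\lambda_k\big(h(x+\mathbf e_k)-h(x)\big)\ge0.$$

Suppose $\Gamma(x)=0$ and $x_i\ge1$. The gap of serving only class $i$ is $\Gamma(x)+\mu_iS_ih(x)\ge0$, so $S_ih(x)=0$. Therefore

$$0\le S_i\Gamma(x)=-\hat w_i+\sum_k\lambda_kS_ih(x+\mathbf e_k)\le-\hat w_i\le0.$$

It follows that $\hat w_i=0$, and that $\Gamma(x-\mathbf e_i+\mathbf e_j)=0$ whenever $r_{ij}>0$. Repeating the argument shows that $\hat w$ vanishes on every class reachable from $i$. But $w_i=\sum_{n\ge0}(r^n\hat w)_i>0$, a contradiction.

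So idling at all stations is optimal only in the empty state. By the first paragraph of Step 3, the empty state is accessible from everywhere under every deterministic stationary conserving policy. Its class under any one such policy is closed and aperiodic, and serves as $\mathcal R$. This proves Assumption 3.3 and completes the proof. ∎
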